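# Vers with Gossip: Fixed-Degree Coded Computing with Almost Linearly Many Workers and No Consensus

Claude

*Autonomous unpublished manuscript*

## I. Abstract

Coded computing relies on all workers encoding the same data. When $K$ data owners upload separately, $\beta$ adversarial owners can break this by sending different versions to different workers. For a polynomial of degree $d$ and $v$ versions per adversary, the Vers scheme of Abadi Khooshemehr and Maddah-Ali waits for $v^\beta d(K-1)+1$ workers. The known scalable alternative is to reach consensus on the data first, which no deterministic asynchronous protocol can do if one worker may fail.

This paper shows that almost linear scaling does not need consensus. We assume that each worker starts with one message from each owner, and that workers can exchange messages asynchronously. For fixed $d$ and $\varepsilon>0$, over a large enough field, we give a deterministic, zero-error scheme with $O(K+\beta^{1+\varepsilon})$ workers, each of which evaluates the polynomial once. It tolerates any number of versions and any fixed fraction below $1/3$ of Byzantine workers. The number of workers is order-optimal for $\beta\le K^{1-\varepsilon}$ and data of dimension at least $K$, and it can be made $K^{1+o(1)}$ for every $\beta$. If at most a tenth of the workers are Byzantine, each worker needs only a constant number of neighbours. Two converses show that quadratically many workers can be necessary, either when workers cannot communicate and versions are unbounded, or when the decoder needs workers with identical inputs.

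## II. Introduction

Lagrange coded computing [1] evaluates a polynomial of degree $d$ on $K$ inputs from the results of any $d(K-1)+1$ workers. PolyShard [2] uses it to make the throughput and the security of a sharded blockchain grow together. In such a system there is no central encoder, and each worker encodes what it receives from the data owners. An owner that *equivocates*, by sending different versions to different workers, can therefore destroy the results of honest owners [3]. The literature offers two remedies.

The first leaves the inconsistencies to the decoder. In [4], this is done for storage. In [5], Abadi Khooshemehr and Maddah-Ali introduce the computing system Vers. Its workers attach tags to their results, and an owner interpolates from $d(K-1)+1$ workers with equal tags. If $\beta$ owners send at most $v$ versions each, such a group exists among any $v^\beta d(K-1)+1$ workers. This is exponential in $\beta$, and it needs a bound on $v$.

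The second removes the inconsistencies by consensus. The coded state machine of [6] does so. In [7], Wang and Raviv tolerate $b$ Byzantine nodes among $N\ge d(K-1)+3b+1$, under partial synchrony and cryptographic assumptions. This approach inherits the limits of consensus.

- Deterministic asynchronous consensus is impossible with one crash [8].
- Deterministic synchronous consensus needs $b+1$ rounds [9].
- Randomized consensus against an adaptive, full-information adversary needs $\Omega(b/\sqrt{N\log N})$ expected rounds, even with synchrony [10].

As [5] points out, an owner only wants a function of its own data, and that goal need not require consensus. We prove that this remains true when almost linear scalability is demanded. The table compares the numbers of workers when $s\ge b$ results may be missing.

| Scheme | Workers | Main requirement |
|---|---|---|
| Replication | $K(s+2b+1)$ | none |
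| Vers [5], with $b=0$ | $v^\beta d(K-1)+1+s$ | at most $v$ versions |
| Consensus, then Lagrange coding | $d(K-1)+1+s+2b$ | timing assumptions or randomness |
| This paper | $O_{d,\varepsilon}(K+\beta^{1+\varepsilon}+s+b)$ | $O(\log N)$ asynchronous rounds among workers |

The scheme has three parts. First, approximate agreement reduces any equivocation to a simple form: an initial segment of the workers holds one value, and the others hold zero. Second, a multivariate Lagrange code is aligned with the order of the workers. Its decoder is a tree, and each such inconsistency damages at most one node per level. Third, owners on whom the damage is concentrated receive spare positions in the code. These positions are assigned by a continuous rule, so approximate agreement again suffices.

The tools are classical. Approximate agreement is due to Dolev et al. [11], with optimal asynchronous resilience in [12]. Values with confidence grades go back to [13], and versions with many grades appear in [14]. Agreement among most nodes of a sparse network was introduced in [15], and we use the pruning argument of [16]. Product codes have been used for fault-tolerant computation [17], [18]. Our decoder applies Forney's generalized minimum distance decoding [19] recursively, in the spirit of [20]. Our contribution is a code and an assignment of its inputs for which approximate agreement can replace consensus.

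Section III defines the model and Section IV gives applications. Section V states the results. Sections VI and VII develop the tools, and Section VIII contains the converse and achievability proofs.

## III. Problem Formulation

Write $[m]=\{1,\dots,m\}$. There are $K$ data owners and $N$ workers. Let $\mathbb U$ and $\mathbb V$ be nonzero finite-dimensional vector spaces over a finite field $\mathbb F$. The target function $f:\mathbb U\to\mathbb V$ is a polynomial of total degree at most $d$, where $d\ge1$.

As in [5], worker $n$ starts with a message $X_{k,n}\in\mathbb U$ from each owner $k$. An honest owner has sent the same value $X_k$ to every worker, and wants $f(X_k)$. At most $\beta$ owners are adversarial, where $1\le\beta<K$. Their messages are arbitrary, with no bound on the number of versions.

Unlike in [5], the workers are joined by point-to-point links, and a receiver knows who sent each message. Messages between honest workers arrive after arbitrary finite delays. At most $b$ workers are *Byzantine*: they may crash or send anything. One computationally unbounded adversary controls the adversarial owners, the Byzantine workers and all delays. It knows all the data.

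**Algorithm 1: The workflow of Vers with gossip**

1. The workers run a deterministic protocol among themselves.
2. Worker $n$ forms one coded input $W_n\in\mathbb U$ and computes $f(W_n)$.
3. Worker $n$ sends the response $(f(W_n),\mathsf{tag}_{k,n})$ to each owner $k$.
4. An honest owner decodes from the first $t$ responses that it receives.

The protocol, the coded inputs, the tags and the decoding rule may depend on $d$, but not otherwise on $f$. Thus $f$ is accessed only through one evaluation per worker.

**Definition 1 (Threshold and fundamental limit).** A scheme has *threshold* $t$ if the following hold for every $f$, all data and every adversarial behaviour.

- At least $t$ honest workers respond.
- Every honest owner $k$ recovers $f(X_k)$ from the responses of any $t$ distinct workers.

We write $N^*(K,\beta,s,b)$ for the least $N$ that admits a scheme with threshold at most $N-s$ on the complete network.

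**Remark 1.** If $b\ge1$, Step 1 cannot always give the honest workers a common version of each message while preserving honest messages [8]. Reliable broadcast does not avoid this difficulty. It need not terminate when its sender is adversarial, and a worker must settle all $K$ inputs before it encodes.

**Remark 2.** The initial upload is an assumption of the model. It can be enforced by a deadline, after which a missing message is read as zero. An owner that misses the deadline then counts towards $\beta$. No timing assumption is used afterwards.

## IV. Applications of Vers with Gossip

In coded sharding, an owner is the proposer of a shard, $X_k$ is its block, and $f$ is the verification polynomial. Suppose that each block carries the data needed to verify it. For fixed degree, our result lets $N$ nodes verify the blocks of $N^{1-o(1)}$ shards with one evaluation of $f$ per node. An honest shard obtains its result even if every other proposer equivocates and a constant fraction of the nodes are Byzantine. This concerns verification only. We do not address the ordering of blocks or the maintenance of a coded ledger.

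In a sensor network, the owners are devices that offload a computation to servers. A compromised device can send a fresh value to every server, so a bound on the number of versions is hard to justify. Our scheme needs no such bound and no leader.

## V. Main Result

For an integer $\ell\ge3$ and $\eta\in(0,1)$, let
$$
N_0(\ell,\eta)=\left(\frac{5d\ell}{\eta}\right)^{\ell}\left(K+200^{\ell}\,\beta^{\ell/(\ell-2)}\right).
$$

**Theorem 1.** Let $|\mathbb F|\ge N$ and $\ell\ge 3$.

(a) If $N\ge N_0(\ell,\eta)$ and $3b\le(1-\eta)N$, there is a scheme on the complete network with threshold $\lceil\eta N\rceil+2b$.

(b) If $N\ge N_0(\ell,1/9)$ and $b\le N/10$, there is a scheme with threshold $\lceil N/3\rceil$ on a network whose degree is bounded by an absolute constant. Each honest worker sends $O(K\log|\mathbb U|\log^2N)$ bits to its neighbours.

In both cases, Step 1 takes $O(\log N)$ rounds, each tag has $O(\log N)$ bits, and encoding and decoding take polynomial time.

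**Corollary 1.** Fix $d$ and $\varepsilon>0$. Over a large enough field,
$$
N^*=O(K+\beta^{1+\varepsilon}+s+b)
\qquad\text{and}\qquad
N^*\le K\,2^{O(\sqrt{\log K\log\log K})}+O(s+b).
$$
If also $\beta\le K^{1-\varepsilon}$ and $\dim\mathbb U\ge K$, then $N^*=\Theta(K+s+b)$.

Thus equivocation costs a constant factor and an almost linear additive term. The first converse shows that communication is necessary for this. It covers nonlinear encoders and tags of any length. As in [5], it lets the workers be honest, hides the honest data from the adversary, and allows a small error probability.

**Theorem 2.** Let $1\le t\le N$. There are $\mu_0>0$ and $M_0$, depending only on $N$ and $\beta$, for which the following holds when $\dim\mathbb U\ge M_0$. Suppose that $W_n$ and the tags of worker $n$ are functions of $X_{1,n},\dots,X_{K,n}$ alone. Suppose that, for every linear $f$, every set of $t$ workers and every choice of the adversarial owners and their messages, each honest owner errs with probability at most $\mu_0$ over independent uniform honest data. Then
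$$
N\ge(\beta+1)(N-t+1).
$$

For $\beta=K-1$ and $t=N-s$, this is $N\ge K(s+1)$, which replication attains.

The second converse shows that a better agreement protocol cannot replace the new code and decoder. Call a vector in $\mathbb U^K$ a *view*.

**Theorem 3.** Let $2b<N$. Consider a deterministic asynchronous protocol in which each worker outputs at most one view. Suppose that in every execution with at most $b$ crashes:

- every view contains the correct data of all honest owners;
- at least $t$ workers that never crash output a view;
- among any $t$ workers that output views, $Q$ have the same view.

Then $N\ge(\min\{\beta,b\}+1)Q$.

The decoder of [5] uses $Q=d(K-1)+1$. When $\beta$ and $b$ are proportional to $K$, it therefore needs $\Omega(K^2)$ workers, however long they communicate. Theorem 1 needs $K^{1+o(1)}$.

**Remark 3.** The constants in Theorem 1 are large. When consensus is available, it gives a better constant. We do not know whether the factor $K^{o(1)}$ can be removed when $\beta$ and $b$ are proportional to $K$.

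## VI. Graded Messages

This section describes what the workers obtain from Step 1.

**Lemma 1 (Approximate agreement).** Let $0<\xi<1$, and give each honest worker an input bit. Consider either of the following settings.

(a) The network is complete, $3b<N$, and $\bar b=b$.

(b) The network is a suitable graph of bounded degree, $N\ge1000$, $b\le N/10$, and $\bar b=N/9$.

There is a deterministic asynchronous protocol with $O(\log(N/\xi))$ rounds and the following guarantee. For some set $\mathcal G$ of at least $N-\bar b$ honest workers, determined by the set of Byzantine workers, all members of $\mathcal G$ output numbers in $[0,1]$ that differ by at most $\xi$. If their input bits are equal, they all output that bit. In setting (b), each message has $O(\log(N/\xi))$ bits.

Part (a) is the theorem of Abraham, Amit and Dolev [12], with $\mathcal G$ the set of all honest workers. Part (b) is proved in Appendix A. We call the members of $\mathcal G$ *good*. The workers need not know $\mathcal G$.

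**Definition 2 (Graded message).** A family of values $Y_n\in\mathbb U$ and grades $g_n\in[0,1]$, for $n\in\mathcal G$, is *$\xi$-graded* if:

1. any two grades differ by at most $\xi$;
2. whenever some grade exceeds $\xi$, all the values are equal.

**Lemma 2.** Let $1/\xi$ be a positive integer. In $O(\log(N/\xi))$ rounds, the workers can obtain a $\xi$-graded message $(\hat X_{k,n},c_{k,n})_{n\in\mathcal G}$ for every owner $k$. The grades are multiples of $\xi/2$. If $k$ is honest, then $\hat X_{k,n}=X_k$ and $c_{k,n}=1$ for all good $n$.

*Proof.* Represent elements of $\mathbb U$ by distinct strings of $\lceil\log_2|\mathbb U|\rceil$ bits. Apply Lemma 1 with accuracy $\xi/4$ to all bits of all $K$ messages in parallel. Round each output down to a multiple of $\xi/4$. Let $y_{k,i,n}$ be the result for bit $i$ of owner $k$ at worker $n$. The results of two good workers differ by at most $\xi/2$.

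Put $c_{k,n}=\min_i|2y_{k,i,n}-1|$. Round the numbers $y_{k,i,n}$ to the nearest bits, and let $\hat X_{k,n}$ be the element that these bits represent, or zero if there is none.

The grades of good workers differ by at most $\xi$. If $c_{k,n}>\xi$, every $y_{k,i,n}$ is more than $\xi/2$ away from $1/2$, so all good workers round to the same string. The bits of an honest owner are preserved exactly. ∎

**Definition 3 (Prefix message).** A family $(Y_n)_{n\in\mathcal G}$ is a *prefix message* if there are a value $Y$ and an integer $p$, its *cut*, such that $Y_n=Y$ for $n\le p$ and $Y_n=0$ for $n>p$. It is *split* if it is not constant on $\mathcal G$.

A graded message becomes a prefix message when each worker compares its grade with its own threshold.

**Lemma 3.** Let $(Y_n,g_n)$ be $\xi$-graded, with $\xi<1/(2LN)$ for an integer $L\ge1$. Define $L$ copies by
$$
Y^{(r)}_n=\begin{cases}Y_n,& g_n>\dfrac{(r-1)N+n}{2LN},\\[4pt] 0,&\text{otherwise},\end{cases}\qquad r\in[L]. \tag{1}
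$$
Every copy is a prefix message, and at most one copy is split. If all good workers have $g_n>1/2$, then all copies are constant and equal to the common value of the $Y_n$.

*Proof.* Give the test in (1) the index $(r-1)N+n$. If no good worker passes a test, all copies are zero. Otherwise, let $p$ be the largest index of a test passed by a good worker. That worker has grade above $p/(2LN)>\xi$, so all good workers have the same value $Y$. All of them also have grades above $(p-1)/(2LN)$.

Hence a good worker passes a test exactly when its index is at most $p$. Every copy is therefore a prefix message, and only the copy containing index $p$ can be split. The last claim holds because no threshold exceeds $1/2$. ∎

With $L=1$, Lemmas 2 and 3 leave at most $\beta$ cuts, and so at most $\beta+1$ different views among the good workers. The next section shows how to decode without paying for each view separately.

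## VII. Analysis of Multivariate Lagrange Coding on Prefix Messages

Fix distinct elements $\alpha_1,\dots,\alpha_N\in\mathbb F$. Choose positive integers $K_j$ and $N_j$, for $j\in[\ell]$, such that $\prod_jN_j\le N$ and
$$
\Delta_j:=N_j-d(K_j-1)\ge1.
$$
The inputs of the code are called *ports*. They are indexed by $\mathcal I=[K_1]\times\dots\times[K_\ell]$, and each port $i$ carries a prefix message $(Y_{i,n})_{n\in\mathcal G}$.

Identify the first $\prod_jN_j$ workers with $[N_1]\times\dots\times[N_\ell]$ in lexicographic order, with the first coordinate most significant. For $a\in[K_j]$, let
$$
\Phi_{j,a}(x)=\prod_{a'\in[K_j]\setminus\{a\}}\frac{x-\alpha_{a'}}{\alpha_a-\alpha_{a'}}.
$$
Worker $n=(z_1,\dots,z_\ell)$ uses the coded input
$$
W_n=\sum_{i\in\mathcal I}Y_{i,n}\prod_{j=1}^{\ell}\Phi_{j,i_j}(\alpha_{z_j}). \tag{2}
$$
The remaining workers use $W_n=0$.

**Definition 4 (Blocks).** For a port $i$ and $0\le j\le\ell$, let
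$$
\mathcal B_j(i)=\{i'\in\mathcal I: i'_h=i_h\text{ for all }h>j\}.
$$
Let $u_j(i)$ be the number of split ports in $\mathcal B_j(i)$. In particular, $\mathcal B_0(i)=\{i\}$ and $\mathcal B_\ell(i)=\mathcal I$.

**Example 1.** For $\ell=2$, the workers form $N_1$ consecutive rows. A cut falls inside at most one row. In a row without a cut, the coded inputs lie on one univariate polynomial. Interpolation in that row gives the value of $f$ at a combination of the ports in $\mathcal B_1(i)$ alone. All other ports cancel, even though different rows used different versions of them. If no port of $\mathcal B_1(i)$ is split, a second interpolation across the rows gives the result for port $i$.

**Lemma 4.** For every port $i$, there is a polynomial-time decoder with the following property. Suppose that it receives $t$ responses, at most $\bar b$ of them from outside $\mathcal G$, and that
$$
\frac{N-t+2\bar b}{\Delta_1\cdots\Delta_\ell}+2\sum_{j=1}^{\ell}\frac{u_j(i)}{\Delta_1\cdots\Delta_{j-1}}<1. \tag{3}
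$$
Then port $i$ has a constant value $Y_i$ on $\mathcal G$, and the decoder outputs $f(Y_i)$. It needs no knowledge of the cuts.

*Proof.* Inequality (3) forces $u_1(i)=0$, so port $i$ is not split.

**Step 1: The tree.** The nodes of depth $j$ are the tuples $z=(z_1,\dots,z_j)$. The children of $z$ are its extensions $(z,a)$, and the leaves are workers. The leaves below any node form an interval.

For the analysis, extend each port's message to all workers. Extend an unsplit message as a constant, and a split message by its prefix formula. Let $n(z)$ be the first worker below $z$. The *target* of a node $z$ of depth $j$ is
$$
F_z=f\Big(\sum_{i'\in\mathcal B_j(i)}Y_{i',n(z)}\prod_{h\le j}\Phi_{h,i'_h}(\alpha_{z_h})\Big).
$$
The target of the root is $f(Y_i)$. The target of a good worker $n$ is $f(W_n)$.

Call a node of depth $j-1$ *clean* if every port of $\mathcal B_j(i)$ is constant on the workers below it. The intervals at one depth are disjoint, and a split port changes value only once. So at most $u_j(i)$ nodes of depth $j-1$ are not clean.

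For a clean node $z$ of depth $j-1$, put
$$
\psi_z(x)=f\Big(\sum_{i'\in\mathcal B_j(i)}Y_{i',n(z)}\,\Phi_{j,i'_j}(x)\prod_{h<j}\Phi_{h,i'_h}(\alpha_{z_h})\Big).
$$
This polynomial has degree at most $d(K_j-1)$, and
$$
\psi_z(\alpha_a)=F_{(z,a)}\quad(a\in[N_j]),\qquad \psi_z(\alpha_{i_j})=F_z. \tag{4}
$$
The first identity uses that $z$ is clean. The second uses that $\Phi_{j,i'_j}(\alpha_{i_j})$ is $1$ for $i'_j=i_j$ and $0$ otherwise.

**Step 2: The decoder.** Working upwards, the decoder gives each node an estimate $\hat F_z$ and a weight $w_z\in[0,1]$. For $F\in\mathbb V$, define
$$
\operatorname{cost}_z(F)=\begin{cases}1-w_z,&F=\hat F_z,\\ 1+w_z,&F\ne\hat F_z.\end{cases}
$$
A leaf that responded gets its reported value and weight $1$. Any other leaf gets estimate $0$ and weight $0$.

Let $z$ have depth $j-1$. For a $\mathbb V$-valued polynomial $\psi$ of degree at most $d(K_j-1)$, put
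$$
C(\psi)=\sum_{a\in[N_j]}\operatorname{cost}_{(z,a)}(\psi(\alpha_a)).
$$
Two distinct such polynomials differ at $\Delta_j$ or more of these points. At each of them, the two costs add up to at least $2$. Hence
$$
C(\psi)+C(\psi')\ge2\Delta_j\qquad(\psi\ne\psi'). \tag{5}
$$
So at most one $\psi$ has $C(\psi)<\Delta_j$. If it exists, set $\hat F_z=\psi(\alpha_{i_j})$ and $w_z=1-C(\psi)/\Delta_j$. Otherwise set $\hat F_z=0$ and $w_z=0$. The output is the estimate at the root.

The condition $C(\psi)<\Delta_j$ is Forney's criterion. Such a $\psi$ is found by at most $N_j+1$ errors-and-erasures Reed–Solomon decodings, erasing positions in order of increasing weight [19]. Thus the decoder runs in polynomial time.

**Step 3: The loss.** Let $e_z=\operatorname{cost}_z(F_z)\le2$. We claim that a clean node of depth $j-1$ satisfies
$$
e_z\le\frac{C(\psi_z)}{\Delta_j}=\frac1{\Delta_j}\sum_a e_{(z,a)}.
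$$
The equality follows from (4). For the inequality there are three cases.

- If the decoder finds $\psi_z$, then $e_z=C(\psi_z)/\Delta_j$.
- If it finds $\psi\ne\psi_z$, then $e_z\le2-C(\psi)/\Delta_j\le C(\psi_z)/\Delta_j$, by (5).
- If it finds nothing, then $e_z=1\le C(\psi_z)/\Delta_j$.

Let $E_j$ be the sum of $e_z$ over the nodes of depth $j$. We have shown that
$$
E_{j-1}\le E_j/\Delta_j+2u_j(i).
$$
A good leaf that responded contributes $0$ to $E_\ell$, a missing leaf contributes $1$, and any other leaf contributes at most $2$. So $E_\ell\le N-t+2\bar b$. By iteration, $E_0$ is at most the left side of (3). Thus $E_0<1$, which is possible only if the estimate at the root equals its target. ∎

## VIII. Fundamental Limit of Vers with Gossip

### A. Converse proofs

**Elementary bounds.** Every scheme has $t\le N-b$, since $t$ honest workers must respond.

Also $t\ge2b+1$. Otherwise, divide $t$ responding workers into two sets of size at most $b$. Let all workers follow Step 1, and let the two sets answer according to two different constant functions. The owner cannot tell which set is Byzantine. Hence $N>3b$, and the fraction $1/3$ in Theorem 1(a) cannot be increased.

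If $\dim\mathbb U\ge K$, then $t\ge K$. Otherwise, take honest owners with linearly independent data, and let all of them hear the same $t$ workers. Some $X_k$ lies outside the span of these workers' coded inputs. Some linear $f$ then vanishes on all these inputs but not on $X_k$, and owner $k$ cannot distinguish it from the zero function. Therefore
$$
N^*\ge\max\{K,2b+1\}+\max\{s,b\}. \tag{6}
$$

For Theorem 2 we need the following lemma, which is proved in Appendix B.

**Lemma 5.** Let $A$ and $A'$ be independent random subspaces of $\mathbb U$ of dimension at most $N$. Let $1/\mu$ be a positive integer. There is a fixed subspace $Z$ of dimension at most $N^2/\mu$ such that $\Pr(A\cap A'\not\subseteq Z)\le\mu$.

**Proof of Theorem 2.** Put $r=\beta+1$, $s=N-t$, $\mu=1/(4r^2N)$ and $\mu_0=\mu/(r2^{N+1})$.

**Step 1: The experiments.** For $k\in[r]$, define experiment $k$ as follows. The owners in $[r]\setminus\{k\}$ send independent uniform values to every worker. All other owners are honest and have uniform data. Let $W^k_n$ be the resulting coded inputs. Let $\mathcal E_k$ be the event that $X_k\in\operatorname{span}\{W^k_n:n\in\mathcal T\}$ for every set $\mathcal T$ of $t$ workers.

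Choose $f$ uniformly among linear maps. If $X_k$ is outside this span for some $\mathcal T$, then $f(X_k)$ is uniform given all the data and the responses from $\mathcal T$. Decoding from $\mathcal T$ then fails with probability at least $1/2$. A union bound gives $\Pr(\mathcal E_k^c)\le2^{N+1}\mu_0$.

By averaging, we can fix the data of the owners outside $[r]$ so that $\Pr(\mathcal E_k^c)\le\mu$ for all $k\in[r]$. We keep these data fixed.

**Step 2: A worker serves about one owner at most.** Put
$$
A_{n,k}=\operatorname{span}\big(\{X_k\}\cup\{W^k_{n'}:n'\ne n\}\big).
$$
For a fixed $n$, couple the $r$ experiments so that worker $n$ receives the same uniform tuple $(X_1,\dots,X_r)$ in all of them. Let all other adversarial messages be independent. Then $W^k_n$ does not depend on $k$. The space $A_{n,k}$ depends only on $X_k$ and on the adversarial messages sent to other workers in experiment $k$. So $A_{n,1},\dots,A_{n,r}$ are independent.

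Apply Lemma 5 to every $n$ and every pair $k\ne k'$, and let $Z$ be the sum of the resulting subspaces. Then $\dim Z\le r^2N^3/\mu$. Choose $M_0$ so large that a uniform vector lies in a subspace of this dimension with probability at most $\mu$.

Say that $n$ *serves* $k$ if $W^k_n\in A_{n,k}\setminus Z$. In the coupling, $n$ serves two given owners with probability at most $\mu$. Bonferroni's inequality gives
$$
\sum_{k\in[r]}\Pr(n\text{ serves }k)\le1+r^2\mu. \tag{7}
$$

**Step 3: An owner needs $s+1$ workers.** Suppose that $\mathcal E_k$ holds and $X_k\notin Z$. This has probability at least $1-2\mu$. If at most $s$ workers serve $k$, we can write $X_k=\sum_na_nW^k_n$ using only workers that do not serve $k$. Whenever $a_n\ne0$, this equation puts $W^k_n$ in $A_{n,k}$, and hence in $Z$. Then $X_k\in Z$, a contradiction.

So at least $s+1$ workers serve $k$. Summing (7) over $n$ gives
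$$
r(s+1)(1-2\mu)\le N(1+r^2\mu).
$$
Since $s+1\le N$, we get $r(s+1)-N\le3r^2N\mu<1$. The left side is an integer, so $N\ge r(s+1)$. ∎

**Proof of Theorem 3.** We adapt the topological argument for set agreement. A *colorless task* consists of a simplicial complex $\mathcal C$ of allowed sets of input values, a complex $\mathcal O$ of allowed sets of output values, and a monotone map $\Gamma$. This map assigns to each input set $\sigma$ the subcomplex $\Gamma(\sigma)\subseteq\mathcal O$ of its legal output sets. We use the following theorem [21, Ch. 5].

> If a colorless task is solvable by deterministic asynchronous message passing with $b<N/2$ crashes, then there is a continuous map from the $b$-skeleton of $\mathcal C$ to $\mathcal O$ that takes each simplex $\sigma$ into $\Gamma(\sigma)$.

Let $r=\min\{\beta,b\}$ and $\nu=\lfloor N/Q\rfloor$. The case $r=0$ is trivial. Fix a nonzero $X\in\mathbb U$. A worker with input $x\in\{0,1\}^r$ runs the given protocol with messages $x_kX$ for $k\le r$, and zero for the other owners. It broadcasts its view, if it obtains one.

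On receiving $t$ views, a worker selects one that occurs at least $Q$ times. It outputs the vector in $\{0,1\}^r$ that records which of the first $r$ entries of this view equal $X$. Every worker that does not crash outputs a vector, and at most $\nu$ different vectors are output.

If all participating workers have the same $k$-th input bit, then owner $k$ could be honest, so all outputs have that bit. Thus the workers solve a colorless task with three properties:

- every set of vertices of the cube $[0,1]^r$ is an allowed input set;
- an output set has at most $\nu$ vertices;
- the outputs lie in the smallest face of the cube that contains the inputs.

Triangulate the cube without new vertices. Since $r\le b$, this triangulation is a subcomplex of the $b$-skeleton of $\mathcal C$. Apply the continuous map above, and then the map $\mathcal O\to[0,1]^r$ that fixes vertices and is affine on simplices. The composition takes each face of the cube into itself. By the Poincaré–Miranda theorem, it is onto.

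Its image lies in finitely many convex hulls of at most $\nu$ points each. Hence $\nu\ge r+1$. ∎

### B. Achievability proof

We prove both parts of Theorem 1 together. Take $\mathcal G$ and $\bar b$ from the corresponding part of Lemma 1, and put $\eta=1/9$ in part (b). Note that $N_0>1000$. In both parts, the stated threshold satisfies
$$
\eta N+2\bar b\le t\le N-\bar b.
$$
All good workers respond, so it remains to decode from any $t$ responses.

**Step 1: Parameters.** Let $m$ be the least positive integer with $m^{\ell-2}>13\ell\beta$. Put
$$
\kappa=\lceil4d\ell/\eta\rceil,\qquad L=2\ell m,\qquad S=12\ell m\beta.
$$
Then
$$
\beta+S\le13\ell m\beta<m^{\ell-1}. \tag{8}
$$
We use the code of Section VII with $K_j=m$ and $N_j=\kappa m$ for $j<\ell$, and with
$$
K_\ell=\lceil K/m^{\ell-1}\rceil+L,\qquad N_\ell=\lfloor N/(\kappa m)^{\ell-1}\rfloor.
$$
For $\ell\ge3$, we have $m\le2(13\ell\beta)^{1/(\ell-2)}\le78\beta^{1/(\ell-2)}$ and $3\ell\le2.5^\ell$. Also $\kappa\le5d\ell/\eta$. Hence
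$$
\kappa^\ell m^{\ell-1}K_\ell\le\kappa^\ell(K+3\ell m^\ell)\le N_0(\ell,\eta)\le N,
$$
and so $N_\ell\ge\kappa K_\ell$.

**Step 2: Sheltered ports are decodable.** Call a port $i$ *sheltered* if $u_j(i)<m^{j-1}$ for every $j\in[\ell]$. We check (3) for such a port.

For $j<\ell$, we have $\Delta_j\ge m(\kappa-d)=N_j(1-d/\kappa)$. For the last coordinate,
$$
\Delta_\ell\ge N_\ell+1-dK_\ell\ge(N_\ell+1)(1-d/\kappa).
$$
Therefore $\prod_j\Delta_j\ge N(1-d/\kappa)^\ell\ge N(1-\eta/4)$. The first term of (3) is at most
$$
\frac{1-\eta}{1-\eta/4}\le1-\frac{3\eta}{4}.
$$
Since $u_1(i)=0$ and $\kappa\ge12d/\eta$, the second term is at most
$$
2\sum_{j\ge2}(\kappa-d)^{-(j-1)}=\frac{2}{\kappa-d-1}\le\frac{\eta}{5}.
$$
So Lemma 4 decodes every sheltered port. The remaining steps give each honest owner such a port.

**Step 3: Main ports.** A *page* is a set of $m^{\ell-1}$ ports with the same last coordinate. The first $\ell-1$ coordinates of a port are its *position* in the page. Reserve $L$ pages as *spare pages*. Give each owner a distinct, fixed *main port* in the other pages.

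Put $\delta=1/(4LN)$ and $\xi=\delta/S$. The workers obtain the $\xi$-graded messages $(\hat X_{k,n},c_{k,n})$ of Lemma 2. This is their only communication. The main port of owner $k$ carries the prefix message given by Lemma 3 with a single copy.

The main port of an honest owner $k$ has the constant value $X_k$. If the main port of an owner $k$ is split, some good worker has grade at most $1/2$ for $k$. Since $\xi\le1/6$, this gives
$$
1-c_{k,n}\ge1/3\qquad\text{for all }n\in\mathcal G. \tag{9}
$$

**Step 4: Spare ports.** The adversary may concentrate its split ports near one honest owner. Each worker measures this danger from its own grades.

For $j<\ell$, let $\mathcal N_j(k)$ be the set of owners whose main ports lie in the block $\mathcal B_j$ of the main port of $k$. For each $j$, these sets partition the owners into classes of size at most $m^j$. Worker $n$ computes
$$
h_{k,n}=12\sum_{j=1}^{\ell-1}m^{1-j}\sum_{k'\in\mathcal N_j(k)}(1-c_{k',n}),\qquad P_{k,n}=\sum_{k'\le k}h_{k',n},
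$$
with $P_{0,n}=0$.

In $P_{k,n}$, each quantity $1-c_{k',n}$ has a coefficient between $0$ and $12\ell m$, and this coefficient does not depend on $n$. At good workers, only adversarial owners contribute. Hence, for good $n$ and $n'$,
$$
0\le P_{k,n}\le S,\qquad |P_{k,n}-P_{k,n'}|\le S\xi=\delta. \tag{10}
$$

Call the integers $\sigma\in[S]$ *slots*. Worker $n$ gives owner $k$ the slots in the interval $(P_{k-1,n},P_{k,n})$, and lowers the grade of a slot near an end of the interval. Precisely, it sets
$$
g_{\sigma,n}=\max\Big\{0,\ \max_{k\in[K]}\min\{c_{k,n},\ \sigma-P_{k-1,n},\ P_{k,n}-\sigma\}\Big\}.
$$
The intervals are disjoint, so at most one owner $k$ has a positive minimum. If there is one, put $V_{\sigma,n}=\hat X_{k,n}$. Otherwise put $V_{\sigma,n}=0$.

The message $(V_{\sigma,n},g_{\sigma,n})$ is $\delta$-graded. Indeed, by (10), each minimum differs by at most $\delta$ between good workers, and therefore so does $g_{\sigma,n}$. Now suppose that $g_{\sigma,n}>\delta$ at a good worker, with the maximum attained by owner $k$. Then the minimum for $k$ is positive at every good worker, so all of them select $k$. Since $c_{k,n}>\delta\ge\xi$, they also hold the same value for $k$.

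Apply Lemma 3 to make $L$ copies of each slot. By (8), the slots can be given distinct positions in a page. Place copy $r$ of slot $\sigma$ in spare page $r$, at the position of $\sigma$. All unused ports carry zero.

Every port now carries a prefix message. Worker $n$ encodes by (2) and uses
$$
\mathsf{tag}_{k,n}=(P_{k-1,n},P_{k,n}).
$$

**Step 5: Which ports are sheltered.** At most $\beta$ main ports are split, and at most one copy of each slot is split. By (8), every port has $u_\ell<m^{\ell-1}$. So a port can fail to be sheltered only at a level $j<\ell$. This has two consequences.

*(i) If the main port of $k$ is not sheltered, then $h_{k,n}\ge4$ for all good $n$.* For some $j<\ell$, at least $m^{j-1}$ owners in $\mathcal N_j(k)$ have split main ports. By (9), each contributes at least $4m^{1-j}$ to $h_{k,n}$.

*(ii) More than half of the copies of every slot are sheltered.* Fix a slot and a level $j<\ell$. The blocks $\mathcal B_j$ of its $L$ copies occupy the same $m^j$ positions in the $L$ spare pages. Each position is split in at most one spare page. So these blocks contain at most $m^j$ split ports in total, and at most $m$ of them contain $m^{j-1}$ or more. Over all levels, at most $(\ell-1)m<L/2$ copies are not sheltered.

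**Step 6: Decoding.** An honest owner $k$ takes the medians $\tilde P_{k-1}$ and $\tilde P_k$ of the two entries of its $t$ tags. Since $t>2\bar b$, each median lies in the range of the corresponding values of good workers. By (10), it is within $\delta$ of each of these values.

Suppose first that $\tilde P_k-\tilde P_{k-1}<3$. Then $h_{k,n}<3+2\delta<4$ for all good $n$. By (i), the main port of $k$ is sheltered. The owner decodes this port and obtains $f(X_k)$.

Otherwise, the owner takes $\sigma=\lceil\tilde P_{k-1}\rceil+1$. Then
$$
\tilde P_{k-1}+1\le\sigma\le\tilde P_k-1,
$$
so $\sigma\in[S]$. Every good worker has $c_{k,n}=1$, and hence $V_{\sigma,n}=X_k$ and $g_{\sigma,n}\ge1-\delta>1/2$. By Lemma 3, all $L$ copies of $\sigma$ have the constant value $X_k$. The owner decodes each copy and takes the majority. By (ii), the result is $f(X_k)$.

**Step 7: Costs.** The integers $L$, $S$ and $m^{\ell-1}$ are at most $N$, so $1/\xi\le4N^3$. The protocol therefore has $O(\log N)$ rounds. In part (b), it runs $K\lceil\log_2|\mathbb U|\rceil$ instances with $O(\log N)$-bit messages on a graph of bounded degree, which gives the stated communication.

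A tag entry of a good worker is a multiple of $\xi/(2m^{\ell-2})$ in $[0,S]$, so $O(\log N)$ bits suffice. Any other worker whose entry is out of range sends zero instead. There are at most $N$ ports, and an owner runs at most $L$ decoders of Lemma 4. So encoding and decoding take polynomial time. This proves Theorem 1. ∎

**Proof of Corollary 1.** Apply Theorem 1(a) with $\eta=1/2$ and
$$
N=\max\{\lceil N_0(\ell,1/2)\rceil,\ 6b,\ 2s+4b\}.
$$
The threshold is at most $N-s$. The first bound follows with $\ell=2+\lceil2/\varepsilon\rceil$. The second follows, for large $K$, with $\ell=2+\lceil\sqrt{\log K/\log\log K}\rceil$ and $\beta<K$. If $\beta\le K^{1-\varepsilon}$, then $\beta^{1+\varepsilon}\le K$, and the first bound matches (6). ∎

## Appendix A: Proof of Lemma 1(b)

**The network.** Use a $D$-regular multigraph on $[N]$ with $40\mid D$, whose normalized adjacency operator has norm at most $\lambda=10^{-3}$ on vectors of sum zero. Such graphs exist with $D$ bounded by an absolute constant. For large $N$, see [22]. For bounded $N$, use $40$ times the all-ones adjacency matrix. Edges and messages are counted with multiplicity.

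For $\mathcal S\subseteq[N]$, let $p=|\mathcal S|/N$, and let $p_n$ be the fraction of the edges at $n$ that lead to $\mathcal S$. Then $\sum_n(p_n-p)^2\le\lambda^2|\mathcal S|$. So, for $\gamma>0$,
$$
|\{n:p_n>p+\gamma\}|\le\lambda^2|\mathcal S|/\gamma^2. \tag{11}
$$

**The good workers.** Start with the set of Byzantine workers. Repeatedly add a worker that has more than $D/8$ edges into the current set.

Suppose that this process reaches a set $\mathcal S$ of size $\lfloor N/9\rfloor+1$. Since $N\ge1000$, every added worker has $p_n>1/8>p+1/100$. By (11), at most $|\mathcal S|/100$ workers were added. Then more than $0.11N$ workers are Byzantine, a contradiction.

So the process stops at a set of size at most $N/9$. Let $\mathcal G$ be its complement. Every good worker has at most $D/8$ edges that leave $\mathcal G$.

**The protocol.** We use a trimmed mean, as in [11]. Each worker starts from its input bit. In each round it does the following.

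1. It sends its value and the round number on all its edges.
2. It waits for values of that round on $7D/8$ edges, and keeps exactly that many.
3. It discards the $3D/20$ smallest and the $3D/20$ largest values.
4. It takes the mean of the remaining $23D/40$ values as its new value.

A value of round $r$ is accepted only if it is a multiple of $(23D/40)^{1-r}$ in $[0,1]$. Honest values have this form, so they take $O(r)$ bits.

By induction, every good worker completes every round, because $7D/8$ of its edges lead to good workers. It discards more than $D/8$ values at each end, so its new value lies in the range of the previous good values. In particular, a common input bit is preserved.

**Convergence.** For $x\in\mathbb R^{\mathcal G}$, define the seminorm
$$
\Psi(x)=\min_{a\in\mathbb R}\sum_{n\in\mathcal G}|x_n-a|.
$$
Let $x$ and $x'$ be the good workers' values before and after a given round. For $\theta\in[0,1]$, let $M_\theta$ be the size of the smaller of the sets $\{n\in\mathcal G:x_n>\theta\}$ and $\{n\in\mathcal G:x_n\le\theta\}$. For every $a$, at least $M_\theta$ values lie on the other side of $\theta$ from $a$. Hence
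$$
\Psi(x)\ge\int_0^1M_\theta\,d\theta.
$$

Replace each value kept by worker $n$ with the indicator that it exceeds $\theta$. Let $x^\theta_n$ be the trimmed mean of these indicators. The replacement preserves order, so $x'=\int_0^1x^\theta\,d\theta$. We show that $\Psi(x^\theta)\le0.9M_\theta$.

Exchanging zeros and ones does not change $\Psi(x^\theta)$. We may therefore assume that the set $\mathcal S$ of good workers with indicator $1$ has size $M_\theta$. A good worker $n$ keeps at most $(p_n+1/8)D$ ones. After trimming,
$$
0\le x^\theta_n\le\frac{40}{23}\max\Big\{0,\ p_n-\frac1{40}\Big\}.
$$
By (11), all but $1600\lambda^2M_\theta$ good workers have $x^\theta_n\in[0,40p/23]$. The others have values in $[0,1]$. Taking $a=20p/23$ gives
$$
\Psi(x^\theta)\le\frac{20}{23}pN+1600\lambda^2M_\theta\le0.9M_\theta.
$$

Integrating over $\theta$ gives $\Psi(x')\le0.9\Psi(x)$. Initially $\Psi\le N$, and any two good values differ by at most $\Psi$. So $O(\log(N/\xi))$ rounds suffice. ∎

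## Appendix B: Proof of Lemma 5

Let $J=N/\mu$. Take independent copies $A'_1,\dots,A'_J$ of $A'$, independent of $A$. Put $Z_0=0$ and $Z_i=A'_1+\dots+A'_i$.

If $A\cap A'_i\not\subseteq Z_{i-1}$, then $\dim(A\cap Z_i)>\dim(A\cap Z_{i-1})$. This happens for at most $N$ indices. So some $i\le J$ satisfies
$$
\Pr(A\cap A'_i\not\subseteq Z_{i-1})\le N/J=\mu.
$$
The space $Z_{i-1}$ is independent of $(A,A'_i)$. We can therefore fix a value $Z$ of it for which the same bound holds. Its dimension is at most $JN=N^2/\mu$. ∎
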